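# When the Picard CG method attains the Picard rate for the absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $0<\eta<1<\kappa$, and let $A$ be symmetric with spectrum in $[1/\eta,\kappa/\eta]$. The Picard iteration for $Ax-|x|=b$ has worst-case convergence factor $\eta$. We study the Picard CG method with $l$ conjugate gradient steps in each outer step, in exact arithmetic, taking the worst case over all dimensions. Its factor equals $\eta$ if and only if $l\ge L+1$, where $L=\ln(2/\eta)/\ln(\kappa/(\kappa-1))$. This threshold is linear in $\kappa$, whereas a fixed inner polynomial of degree $O(\sqrt\kappa\ln(2/\eta))$ already gives the factor $\eta$. For fixed $\eta$ and $\kappa\to\infty$, with $l\gg\sqrt{\kappa\ln\kappa}$ and $\limsup l/L<1$, we show that the excess over $\eta$ is $\big((L-l)/(L+l)\big)^{(2+o(1))l}$.

**Keywords:** Absolute value equation, Picard iteration, conjugate gradient method, Ritz values, lower bound.

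**2010 MSC:** 65H10, 65F10.

## 1. Introduction

This paper concerns the absolute value equation (AVE)
$$Ax-|x|=b,\tag{1.1}$$
with $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|x|$ taken entrywise; see [8] for a survey. Mangasarian and Meyer [10] proved unique solvability when $\|A^{-1}\|_2\le\eta<1$. Under this condition the Picard iteration $Ax_{k+1}=|x_k|+b$ of Rohn et al. [12] contracts by the factor $\eta$. Following Bai and Yang [1], Salkuyeh [14] and Miao et al. [11] replaced its linear solves by inner splitting iterations.

Lv and Ma [9] used the conjugate gradient (CG) method as the inner iteration. For symmetric $A$ with spectrum in $[1/\eta,\kappa/\eta]$ and $l$ inner steps, the estimate behind their Theorem 4.3 is
$$\|x_{k+1}-x^*\|_A\le\Big(\eta+(1+\eta)\frac{2\sigma^l}{1+\sigma^{2l}}\Big)\|x_k-x^*\|_A,\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{1.2}$$
They also infer from $\eta<1$ that this factor is less than one. That does not follow, and we do not use it.

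Estimate (1.2) adds the inner error to the outer factor, as is usual for inexact iterations [2, 4, 5]. It exceeds $\eta$ for every $l$. Sharp bounds are known for some other inner–outer methods, such as flexible GMRES [7], but we know of no sharper published rate for the Picard CG method.

We determine how far (1.2) can be improved. Let $\rho_l$ be the worst-case convergence factor over all dimensions, defined in (2.2), and put
$$L=\frac{\ln(2/\eta)}{\ln(\kappa/(\kappa-1))}.$$
We prove the following.

* The equality $\rho_l=\eta$ holds **if and only if** $l\ge L+1$, that is, $(1-1/\kappa)^{l-1}\le\eta/2$ (Theorem 4.4).
* For fixed $\eta$ and $\kappa\to\infty$, with $l\gg\sqrt{\kappa\ln\kappa}$ and $\limsup l/L<1$, the logarithm of $\rho_l-\eta$ is asymptotic to $-2l\ln\frac{L+l}{L-l}$ (Theorem 4.5). If also $l=o(\kappa)$, this is about $-4l^2/L$, whereas (1.2) gives $-2l/\sqrt\kappa$.
* If $(1-1/\kappa)^{l-1}>\eta/(1+\eta)$, a single AVE of order $l+1$ already has a run converging with a factor greater than $\eta$ (Theorem 4.6).
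* A fixed inner polynomial of degree $O(\sqrt\kappa\ln(2/\eta))$ attains the factor $\eta$ (Theorem 5.1). Thus, for large $\kappa$, CG needs quadratically more steps to attain this factor, although it is optimal for each inner system.

Two ideas come from earlier work. Bounding CG through its Ritz values goes back to van der Sluis and van der Vorst [15]. Prescribing the CG polynomial by weights on $l+1$ eigenvalues is used by Forsythe [3] and Greenbaum [6].

Section 2 describes the method and the properties of CG that we need. Sections 3 and 4 give the upper and lower bounds. Section 5 treats fixed polynomials and examples, and Section 6 concludes.

## 2. The Picard CG method and the conjugate gradient method

Throughout, $0<\eta<1<\kappa$ and $a=1/\eta$. Matrices $A$ are real symmetric with spectrum in $[a,\kappa a]$, the norm $\|\cdot\|$ is Euclidean, and arithmetic is exact.

### 2.1. The Picard CG method

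**Algorithm 2.1** (Picard CG method [9], with $l$ inner steps). Given $x_0$, for $k=0,1,\dots$:

1. Compute $r_k=b+|x_k|-Ax_k$.
2. Obtain $d_k$ by $l$ CG steps for $Ad=r_k$, starting from zero and stopping early if this system is solved.
3. Set $x_{k+1}=x_k+d_k$.

With $s_k=r_k-Ad_k$ and $w_k=|x_{k+1}|-|x_k|$, we have
$$r_{k+1}=s_k+w_k,\qquad\|w_k\|\le\|d_k\|.\tag{2.1}$$

Let $W_k$ be the supremum of $\|r_k\|/\|r_0\|$ over all $n$, $A$, $b$ and $x_0\ne x^*$. These numbers are finite and satisfy $W_{j+k}\le W_jW_k$, so we can define
$$\rho_l=\lim_{k\to\infty}W_k^{1/k}.\tag{2.2}$$
Since $(a-1)\|x_k-x^*\|\le\|r_k\|\le(\kappa a+1)\|x_k-x^*\|$, errors measured in the Euclidean norm or the $A$-norm give the same limit. In particular $\rho_l$ is at most the factor in (1.2). The scalar equation $ax-|x|=0$ with $x_0=1$ shows that $\rho_l\ge\eta$.

### 2.2. The conjugate gradient method

We drop the index $k$ and recall some standard facts; see [13]. Let $\mathcal K=\operatorname{span}\{r,Ar,\dots,A^{l-1}r\}$. The CG iterate is the unique $d\in\mathcal K$ with $s=r-Ad\perp\mathcal K$. If $\dim\mathcal K<l$, then $s=0$.

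Otherwise, the compression of $A$ to $\mathcal K$ has eigenvalues $\theta_1<\dots<\theta_l$ in $[a,\kappa a]$, called the Ritz values, and orthonormal eigenvectors $v_j$. Writing $d=\sum_j\delta_jv_j$, we have
$$g(A)r=\sum_{j=1}^l g(\theta_j)\theta_j\delta_jv_j\quad(\deg g<l),\qquad s=\prod_{j=1}^l(I-A/\theta_j)\,r.\tag{2.3}$$
Moreover, $s$ has the least $A^{-1}$-norm among the vectors $\pi(A)r$ with $\deg\pi\le l$ and $\pi(0)=1$.

The next lemma is a polynomial bound in which the trace of the inverse takes the place of the condition number.

**Lemma 2.2.** *Let $m\ge2$ and $X=\operatorname{diag}(\xi_1,\dots,\xi_m)$, where $0<\xi_1<\dots<\xi_m\le1$ and $\operatorname{tr}X^{-1}\le L$. For every $y\in\mathbb R^m$ there is a polynomial $g$ with $\deg g<m$, $g(0)=1$ and*
$$\|g(X)y\|\le\Big(\frac{L-m}{L+m-2}\Big)^{m-1}\|y\|.$$

*Proof.* If an entry of $y$ vanishes, we can make $g(X)y=0$. Assume that none does. For $0\le i<m$, let $h_i\neq0$ be the shortest vector $g(X)y$ with $\deg g\le i$ and $g(0)=1$. It is orthogonal to $Xy,\dots,X^iy$. Hence
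$$h_i^TXh_j=0,\qquad h_i^Th_j=\|h_j\|^2\qquad(i<j).$$

The unit vectors $e_i=h_i/\|h_i\|$ form an $X$-orthogonal basis, so
$$X^{-1}=\sum_i\frac{e_ie_i^T}{e_i^TXe_i}.$$
Define $v$ by $v^Te_i=(-1)^i$. Then $\|v\|^2\le v^TX^{-1}v=\operatorname{tr}X^{-1}\le L$.

Put $c_i=\|h_i\|/\|h_{i-1}\|=e_i^Te_{i-1}\in(0,1)$. The vectors $e_0$ and $(e_i-c_ie_{i-1})/\sqrt{1-c_i^2}$, $1\le i<m$, are orthonormal. Expanding $v$ in this basis gives
$$L\ge\|v\|^2=1+\sum_{i=1}^{m-1}\frac{1+c_i}{1-c_i}\ge1+(m-1)\frac{1+\bar c}{1-\bar c},$$
where $\bar c$ is the geometric mean of the $c_i$. The last step is Jensen's inequality for $\coth$. Thus $\bar c\le(L-m)/(L+m-2)$, and $\|h_{m-1}\|=\bar c^{\,m-1}\|y\|$. □

## 3. Upper bounds for the Picard CG method

We measure residuals in the norm
$$\|y\|_*^2=2a\,y^T(A+aI)^{-1}y=2a\max_v\big(2y^Tv-v^T(A+aI)v\big).\tag{3.1}$$
It satisfies $\frac2{\kappa+1}\|y\|^2\le\|y\|_*^2\le\|y\|^2$.

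Consider one outer step, and write $r_+=s+w$ as in (2.1). If $s=0$, then
$$\|r_+\|_*\le\|A^{-1}r\|\le\eta\|r\|_*,$$
because $t^{-2}\le2a\eta^2/(t+a)$ for $t\ge a$. We may therefore assume $\dim\mathcal K=l$. Put
$$\theta_j=a(1+\tau_j),\qquad u(t)=\prod_{j=2}^l(1-t/\theta_j).$$
Restricting the maximum in (3.1) to $v\in\mathcal K$ gives
$$\eta^2\|r\|_*^2\ge\sum_j\frac{2(1+\tau_j)^2}{2+\tau_j}\delta_j^2\ge\|d\|^2+\frac32\sum_j\tau_j\delta_j^2.\tag{3.2}$$

**Lemma 3.1.** *If $u(a)\le\eta/2$, then $\|r_+\|_*\le\eta\|r\|_*$.*

*Proof.* Write $\tau=\tau_1$. By (2.3), $s=(\theta_1I-A)z$ with $z=u(\theta_1)\delta_1v_1$. Hence
$$r_+=f-(A-aI)z,\qquad f=w+a\tau z.$$
Since $A-aI$ is positive semidefinite, every $v$ satisfies
$$\begin{aligned}2r_+^Tv-v^T(A+aI)v&=\big(2f^Tv-2a\|v\|^2\big)-\big(2z^T(A-aI)v+v^T(A-aI)v\big)\\&\le\frac{\|f\|^2}{2a}+z^T(A-aI)z.\end{aligned}$$
Let $\nu=a\,u(\theta_1)>0$. Then $a\|z\|\le\nu\|d\|$ and $z^T(A-aI)z=a\tau\|z\|^2$. By (3.1),
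$$\|r_+\|_*^2\le\big((1+\tau\nu)^2+2\tau\nu^2\big)\|d\|^2=\big(1+\tau[2\nu+(2+\tau)\nu^2]\big)\|d\|^2.$$

Bernoulli's inequality, applied to each factor of $u$, gives $u(\theta_1)\le u(a)^{1+\tau}$. Thus $\nu\le2^{-1-\tau}$, and the square bracket is at most $1+(2+\tau)4^{-1-\tau}\le3/2$. Since $\tau_j\ge\tau$ for all $j$, the claim follows from (3.2). □

**Theorem 3.2.** *If $l\ge L+1$, every step of Algorithm 2.1 satisfies $\|r_{k+1}\|_*\le\eta\|r_k\|_*$. Consequently*
$$\|r_k\|\le\sqrt{(\kappa+1)/2}\;\eta^k\|r_0\|\qquad\text{and}\qquad\rho_l=\eta.$$

*Proof.* We have $u(a)\le(1-1/\kappa)^{l-1}\le\eta/2$, so Lemma 3.1 applies. □

Below the threshold we combine Lemma 3.1 with Lemma 2.2.

**Theorem 3.3.** *If $3\le l<L+1$, then*
$$\rho_l^2\le\eta^2+\frac43\kappa^3R^2,\qquad R=\Big(\frac{L+1-l}{L+l-3}\Big)^{l-2}.$$

*Proof.* We show that the right-hand side bounds $\|r_+\|_*^2/\|r\|_*^2$. By Lemma 3.1 we may assume $u(a)>\eta/2$. Since $-\ln(1-x)/x$ increases on $(0,1)$,
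$$\ln\frac{\kappa}{\kappa-1}\sum_{j=2}^l\frac{\kappa a}{\theta_j}\le-\ln u(a)<\ln\frac2\eta.$$
Lemma 2.2 therefore applies to the $l-1$ points $\theta_j/(\kappa a)$, $j\ge2$, and the vector with entries $(1-\theta_j/\theta_1)\theta_j\delta_j$.

Let $g$ be the resulting polynomial, and put $\pi(t)=(1-t/\theta_1)\,g(t/(\kappa a))$. Then $\deg\pi<l$ and $\pi(0)=1$. The optimality of CG and (2.3) give
$$\|s\|_*^2\le2a\,s^TA^{-1}s\le2\|\pi(A)r\|^2\le2R^2\sum_j\tau_j^2\theta_j^2\delta_j^2\le\frac43\kappa^3a^2R^2\cdot\frac32\sum_j\tau_j\delta_j^2.$$
Now use $\|r_+\|_*\le\|d\|+\|s\|_*$, the Cauchy–Schwarz inequality and (3.2):
$$\|r_+\|_*^2\le\Big(1+\frac43\kappa^3a^2R^2\Big)\eta^2\|r\|_*^2.\qquad\square$$

**Remark 3.4.** Theorem 3.2 also holds for varying inner counts $l_k\ge L+1$. Both theorems use the absolute value only through (2.1). They therefore remain true when $|\cdot|$ is replaced by any map with Euclidean Lipschitz constant one.

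## 4. Lower bounds for the Picard CG method

We construct equations on which CG selects the same polynomial in every outer step. Choose points
$$a=t_0<\theta_1<t_1<\dots<\theta_l<t_l\le\kappa a,$$
and put
$$p(t)=\prod_{j=1}^l(1-t/\theta_j),\qquad q(t)=\frac{1-p(t)}t,\qquad\Omega(t)=\prod_{i=0}^l(t-t_i).$$
By interlacing, the weights
$$\omega_i=\frac{p(a)\Omega'(a)}{p(t_i)\Omega'(t_i)}$$
are positive, with $\omega_0=1$. Divided differences of order $l$ annihilate polynomials of lower degree, so
$$\sum_{i=0}^l\omega_ip(t_i)g(t_i)=0\qquad(\deg g<l).\tag{4.1}$$

Call the squared norm of the projection of $r$ onto an eigenspace of $A$ the *mass* of $r$ at that eigenvalue. If the eigenvalues are $t_0,\dots,t_l$ and the masses are proportional to the $\omega_i$, then (4.1) says that $p(A)r\perp\mathcal K$. In that case the CG step is $d=q(A)r$.

Write
$$p_0=p(a),\qquad q_0=q(a),\qquad\lambda=p_0+q_0,\qquad\mu_i=p(t_i)-q(t_i).$$
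Then $p_0,q_0>0$, and
$$1-\lambda=(a-1)q_0,\qquad1-\mu_i=(t_i+1)q(t_i).\tag{4.2}$$
For $\max_{0\le i\le l}|\mu_i|<\rho<\lambda$, define
$$\Phi(\rho)=\frac1{q_0^2}\Big(\frac{\lambda^2}{\lambda^2-\rho^2}+\frac{p_0^2}{\rho^2-\mu_0^2}\Big)\sum_{i=1}^l\omega_i(\rho^2-\mu_i^2).$$

The next lemma uses sign changes of the iterates to move mass from the eigenvalue $a$ to the other eigenvalues.

**Lemma 4.1.** *Suppose $\max_i|\mu_i|<\rho'<\lambda$ and $\Phi(\rho')<1$. Then there is $\rho>\rho'$ with the following property. For every $K\ge1$, some AVE of order at most $2lK+l+2$ has a run of Algorithm 2.1 with*
$$\|r_k\|=\rho^k\|r_0\|>0\qquad(0\le k\le K).$$
*In particular, $\rho_l>\rho'$.*

*Proof.* Since $\Phi(\rho)\to\infty$ as $\rho\uparrow\lambda$, we can choose $\rho\in(\rho',\lambda)$ with $\Phi(\rho)=1$. We first build runs of the iteration
$$x_{k+1}=x_k+q(A)r_k.\tag{4.3}$$
Such runs are preserved by direct sums and by multiplying $b$ and all iterates by a positive constant.

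*Scalar blocks.* Take $A=(a)$ and a large positive solution. Then (4.3) multiplies the residual by $\lambda$. With $A=(t_i)$ and a large negative solution, it multiplies the residual by $\mu_i$. In both cases the initial mass can be prescribed.

*Blocks of order two.* Fix $1\le i\le l$ and $j\in\mathbb Z$. Let $e=(1,1)^T$ and $f=(1,-1)^T$, and define $A$ by $Ae=ae$ and $Af=t_if$. Put $x_j=(0,q_0)^T$, and choose $b$ so that $r_j=-e$.

For $k\le j$, set
$$x_k=x_j+q_0\sum_{\nu=1}^{j-k}\lambda^{-\nu}e.$$
These vectors are nonnegative. By (4.2), they satisfy $r_k=-\lambda^{k-j}e$ and follow (4.3) up to time $j$. The next step gives
$$x_{j+1}=(-q_0,0)^T,\qquad r_{j+1}=-p_0e+q_0f.$$
For $\nu\ge0$, set
$$x_{j+1+\nu}=x_{j+1}-p_0\frac{1-\mu_0^\nu}{a+1}\,e+q_0\frac{1-\mu_i^\nu}{t_i+1}\,f.$$
Both entries are nonpositive, because $|\mu_0|<1$ and $0\le1-\mu_i^\nu<2<t_i+1$. Hence
$$r_{j+1+\nu}=-p_0\mu_0^\nu e+q_0\mu_i^\nu f,$$
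and (4.2) shows that these vectors also follow (4.3).

Scale this block by $\rho^j\sqrt{c_i/2}$, where $c_i=\omega_i(\rho^2-\mu_i^2)/q_0^2$. Its masses at time $k$ are then as follows.

| | mass at $a$ | mass at $t_i$ |
|---|---|---|
| $k\le j$ | $c_i\rho^{2j}\lambda^{2(k-j)}$ | $0$ |
| $k>j$ | $c_i\rho^{2j}p_0^2\mu_0^{2(k-j-1)}$ | $c_i\rho^{2j}q_0^2\mu_i^{2(k-j-1)}$ |

*Assembly.* Sum these masses over $1\le i\le l$ and $j\in\mathbb Z$. The geometric series converge. The total at $t_i$ is $\rho^{2k}\omega_i$, and the total at $a$ is $\rho^{2k}\Phi(\rho)=\rho^{2k}\omega_0$.

Now restrict attention to $0\le k\le K$. The blocks with $j\ge K$ together contribute a constant times $\lambda^{2k}$ at $a$. Those with $j<0$ contribute a constant times $\mu_i^{2k}$ at each $t_i$, $0\le i\le l$. We can replace all of these by $l+2$ scalar blocks without changing the totals.

The direct sum of the scalar blocks and the $lK$ remaining blocks has masses $\rho^{2k}\omega_i$ for $0\le k\le K$. By (4.1), each of its steps (4.3) is a step of Algorithm 2.1. Thus $W_K\ge\rho^K$ for every $K$. □

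We next choose the points. Let $l\ge2$, $m=l-1$, $\beta>0$ and $(1+\beta)a\le c<c'\le\kappa a$. With $T_m$ the Chebyshev polynomial, put
$$u(t)=E\,T_m\Big(\frac{c'+c-2t}{c'-c}\Big),\qquad E=1\Big/T_m\Big(\frac{c'+c}{c'-c}\Big),\qquad u_0=u(a).\tag{4.4}$$
Let $\theta_2,\dots,\theta_l$ be the zeros of $u$. Let $t_2,\dots,t_l$ be the points of $(c,c']$ where $|u|=E$. For $N\ge2$ and small $\epsilon>0$, take
$$\theta_1=a(1+\epsilon),\qquad t_1=a(1+N\epsilon).$$

**Lemma 4.2.** *Suppose $u_0\ge\eta/2$ and $2\le N\le N_1$. Put $G=\eta N-(1+\eta)(N-1)u_0$. Then*
$$p_0=u_0\epsilon+O(\epsilon^2),\qquad\lambda=\eta+(1-\eta)p_0,\qquad\mu_0=-\eta+(1+\eta)p_0,$$
$$\mu_1=-\eta+G\epsilon+O(\epsilon^2),\qquad\omega_1=\frac1{N-1}+O(\epsilon),\qquad\sum_{i\ge2}\omega_i=O(\epsilon^2/E^2).$$
*The implied constants and the required smallness of $\epsilon$ depend only on $\eta$, $\beta$ and $N_1$.*

*Proof.* The first line follows from the definitions. For $j\ge2$ we have $\theta_j-a\ge\beta\theta_j/(1+\beta)$, and
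$$\sum_{j\ge2}\frac a{\theta_j}\le-\ln u_0\le\ln\frac2\eta.$$
Since $t_j>\theta_j$, it follows that
$$\sum_{j\ge2}\frac{t_1-a}{t_j-a}\le\sum_{j\ge2}\frac{t_1-a}{\theta_j-a}=O(\epsilon).$$
Therefore $u(t_1)=u_0(1+O(\epsilon))$ and $p(t_1)=-(N-1)u_0\epsilon+O(\epsilon^2)$, which gives the formula for $\mu_1$. Also
$$\omega_1=\frac{u_0}{(N-1)u(t_1)}\prod_{j\ge2}\frac{t_j-a}{t_j-t_1}=\frac1{N-1}+O(\epsilon).$$
Finally, (4.1) with $g=u$ gives
$$E^2\sum_{i\ge2}\omega_i(t_i-\theta_1)=a\epsilon\big(u_0^2-(N-1)\omega_1u(t_1)^2\big)=O(\epsilon^2),$$
and $t_i-\theta_1\ge\beta a/2$ for $i\ge2$. □

**Lemma 4.3.** *Fix $u_*>\eta/2$. If the polynomial (4.4) satisfies*
$$u_*\le u_0\le\frac\eta{1+\eta},\qquad2\kappa E<\frac{\eta\beta}{1+\beta},$$
*then $\rho_l>\eta+CE^2$, where $C>0$ depends only on $\eta$, $\beta$ and $u_*$.*

*Proof.* Because $u_*>\eta/2$, we can choose $N\ge2$ such that
$$h=\frac{2(N-1)u_*-\eta N}{2N}>0.$$
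Put $H=(1-\eta)u_0-h$. The hypotheses give $G\ge\eta$ and
$$(N-1)H-(G+h)=2(N-1)u_0-\eta N-Nh\ge Nh.$$
Hence $h<H<1$ and
$$\frac{G+h}{(N-1)H}\le1-h.\tag{4.5}$$

Take $\rho'=\eta+h\epsilon$. For small $\epsilon$, Lemma 4.2 gives $|\mu_0|,|\mu_1|<\eta$ and $\lambda-\rho'=H\epsilon+O(\epsilon^2)>0$. For $i\ge2$ we have $|p(t_i)|\le\kappa E$, so
$$|\mu_i|\le2\kappa E+\frac\eta{1+\beta}<\eta.$$
Thus $\Phi(\rho')$ is defined. Since $p_0^2/(\rho'^2-\mu_0^2)=O(\epsilon)$, Lemma 4.2 and (4.5) give
$$\Phi(\rho')=\frac{1+O(\epsilon)}{2\eta H\epsilon}\Big(\frac{2\eta(G+h)\epsilon}{N-1}+O(\epsilon^2/E^2)\Big)\le1-h+O(\epsilon/E^2).$$
Take $\epsilon$ to be a sufficiently small constant times $E^2$, and apply Lemma 4.1. □

We can now prove the main result.

**Theorem 4.4.** *For all $0<\eta<1<\kappa$ and $l\ge1$,*
$$\rho_l=\eta\quad\Longleftrightarrow\quad(1-1/\kappa)^{l-1}\le\eta/2.$$

*Proof.* Sufficiency is Theorem 3.2. Suppose that $(1-1/\kappa)^{l-1}>\eta/2$.

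For $l\ge2$, choose $c'\in(a,\kappa a]$ with
$$\frac\eta2<(1-a/c')^{l-1}<\frac\eta{1+\eta}.$$
As $c\uparrow c'$, we have $u_0\to(1-a/c')^{l-1}$ and $E\to0$. Lemma 4.3 applies for $c$ close to $c'$, and gives $\rho_l>\eta$.

For $l=1$, take $A=\operatorname{diag}(a,\kappa a)$ and $x^*=(M,-M)^T$ with $M$ large. Choose $x_0$ in the same orthant with $r_0=(1,1)^T$. The step length is then always $2/(a+\kappa a)$, and
$$r_k=\rho^k\big(1,(-1)^k\big)^T,\qquad\rho=\frac{\kappa-1+2\eta}{\kappa+1}>\eta.\qquad\square$$

The same construction matches the exponent in Theorem 3.3.

**Theorem 4.5.** *Fix $\eta$. Let $\kappa\to\infty$, and let $l=l(\kappa)$ satisfy $l/\sqrt{\kappa\ln\kappa}\to\infty$ and $\limsup l/L<1$. Then*
$$\ln(\rho_l-\eta)=-(2+o(1))\,l\,\ln\frac{L+l}{L-l}.$$

*Proof.* Put $\varphi(x)=\ln\frac{1+x}{1-x}\ge2x$. Since $L\sim\kappa\ln(2/\eta)$, we have $l\varphi(l/L)/\ln\kappa\to\infty$. Theorem 3.3 gives
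$$\ln(\rho_l-\eta)\le3\ln\kappa+O(1)-2(l-2)\,\varphi\Big(\frac{l-2}{L-1}\Big),$$
which is the required upper bound.

For the lower bound, fix a small $\zeta>0$ and put $x=(1+\zeta)l/L$. In (4.4), take $c'=\kappa a$ and $c=x^2\kappa a$. Then $c/a\to\infty$ and $E=1/\cosh(m\varphi(x))$, so $\kappa E\to0$. Differentiating (4.4) gives
$$\sum_{j\ge2}\frac a{\theta_j}=-au'(0)=\frac{m\tanh(m\varphi(x))}{x\kappa}\longrightarrow\frac{\ln(2/\eta)}{1+\zeta}.$$
All these $\theta_j$ exceed $c$, so $u_0\to(\eta/2)^{1/(1+\zeta)}$. For small $\zeta$, this limit lies strictly between $\eta/2$ and $\eta/(1+\eta)$.

Lemma 4.3 now applies with $\beta=1$ and a constant independent of $\kappa$. It gives
$$\ln(\rho_l-\eta)\ge-2m\varphi(x)-O(1).$$
Finally, $\varphi((1+\zeta)y)/\varphi(y)\to1$ as $\zeta\to0$, uniformly for $y>0$ bounded away from $1$. Letting $\zeta\to0$ completes the proof. □

The order of the equation in Lemma 4.1 grows with the number of outer steps. Under a stronger hypothesis, one equation of fixed order suffices.

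**Theorem 4.6.** *If $(1-1/\kappa)^{l-1}>\eta/(1+\eta)$, there are an AVE of order $l+1$, a starting vector and $\rho\in(\eta,1)$ such that $\|r_k\|=\rho^k\|r_0\|>0$ for all $k$.*

*Proof.* The case $l=1$ was treated in Theorem 4.4. For $l\ge2$, fix $c'=\kappa a$ and $c$ close enough to $c'$ that $u_0>\eta/(1+\eta)$. The implied constants may now depend on this fixed polynomial $u$.

Put $\rho=-\mu_1$. For bounded $N$, Lemma 4.2 gives
$$F(N):=\sum_{i\ne1}\omega_i\big[(\rho-p(t_i))^2-q(t_i)^2\big]=(\rho-\lambda)(2\eta+O(\epsilon))+O(\epsilon^2)$$
and
$$\rho-\lambda=-\big(G+(1-\eta)u_0\big)\epsilon+O(\epsilon^2).$$
The quantity $G+(1-\eta)u_0$ equals $2\eta(1-u_0)>0$ at $N=2$. It is negative at some $N_1>2$, because its slope in $N$ is $\eta-(1+\eta)u_0<0$. For small $\epsilon$, continuity gives $N\in(2,N_1)$ with $F(N)=0$. For this $N$ we have $\rho=\lambda+O(\epsilon^2)\in(\eta,1)$.

Let $A=\operatorname{diag}(t_0,\dots,t_l)$, with coordinate vectors $e_0,\dots,e_l$, and put
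$$y_+=\sum_{i\ne1}\sqrt{\omega_i}\,e_i,\qquad y_-=\sqrt{\omega_1}\,e_1.$$
Since $F(N)=0$, the vectors $q(A)y_+$ and $(\rho I-p(A))y_+$ in $e_1^\perp$ have equal norms. Choose a symmetric orthogonal matrix $S$ that maps the first to the second and satisfies $Se_1=-e_1$. A Householder reflection, or the identity, on $e_1^\perp$ does this. Then
$$\big(p(A)+Sq(A)\big)y_\pm=\pm\rho\,y_\pm.$$

Change orthonormal coordinates so that $S$ is diagonal. Put
$$x^*=MS(1,\dots,1)^T,\qquad b=(A-S)x^*,$$
$$x_k=x^*-\rho^k(A-S)^{-1}\big(y_++(-1)^ky_-\big).$$
For large $M$, we have $|x_k|=Sx_k$ for every $k$. Thus $r_k=\rho^k(y_++(-1)^ky_-)$, and the sequence follows (4.3). Its masses are $\rho^{2k}\omega_i$, so it is a run of Algorithm 2.1. □

## 5. Comparison with a fixed polynomial and examples

An outer step $x_{k+1}=x_k+q(A)r_k$ with $\deg q=l-1$ uses as many products with $A$ as an outer step of Algorithm 2.1.

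**Theorem 5.1.** *Let*
$$l=\big\lceil\sqrt\kappa\big\rceil+\Big\lceil\tfrac12\sqrt\kappa\,\ln(2+2/\eta)\Big\rceil.$$
*There is a polynomial $q$ of degree $l-1$, depending only on $\eta$ and $\kappa$ and positive on $[a,\kappa a]$, such that the iteration $x_{k+1}=x_k+q(A)r_k$ satisfies*
$$\|q(A)^{1/2}r_{k+1}\|\le\eta\,\|q(A)^{1/2}r_k\|$$
*for every $A$ in our class and all $b$ and $x_0$.*

*Proof.* Put $p(t)=1-tq(t)$. We first show that it is enough to have
$$q>0\quad\text{and}\quad|p|+q\le\eta\qquad\text{on }[a,\kappa a].\tag{5.1}$$
Write $Q=q(A)$ and $|x_{k+1}|-|x_k|=D(x_{k+1}-x_k)$, where $D$ is diagonal and $\|D\|\le1$. Then
$$Q^{1/2}r_{k+1}=\big(p(A)+Q^{1/2}DQ^{1/2}\big)Q^{1/2}r_k.$$
The matrix in parentheses is symmetric and lies between $p(A)-Q$ and $p(A)+Q$. By (5.1), its norm is at most $\eta$.

Let $n_1$ and $n_2$ be the two summands in $l$. The polynomial
$$u_1(t)=\frac{\kappa a}{2n_1^2t}\Big(1-T_{n_1}\Big(1-\frac{2t}{\kappa a}\Big)\Big)$$
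has degree $n_1-1$. It satisfies $u_1(0)=1$ and $|u_1(t)|\le a/t$ on $[a,\kappa a]$. Let $u_2$ be the Chebyshev polynomial of degree $n_2$ for this interval, normalized by $u_2(0)=1$. On the interval,
$$|u_2|\le2\sigma^{n_2}\le2e^{-2n_2/\sqrt\kappa}\le\frac1{a+1}.$$
Take $p(t)=(1-t/a)u_1(t)u_2(t)$. Then
$$|p(t)|\le\frac{t-a}{t(a+1)}\le\frac{t-a}{a(t+1)}<1.$$
Hence $q>0$ and $|p|+q\le|p|(1+1/t)+1/t\le1/a$, which is (5.1). □

The following examples evaluate the proved formulas.

**Example 5.2.** Let $\eta=1/2$ and $\kappa=2$, so that the spectrum lies in $[2,4]$. Two inner Richardson steps of lengths $1/2$ and $1/3$ give $p(t)=(1-t/2)(1-t/3)$ and $q(t)=(5-t)/6$. Since
$$\tfrac12-(q+p)=\frac{(t-2)(4-t)}6,\qquad\tfrac12-(q-p)=\frac{(t-2)^2}6,$$
condition (5.1) holds, and the worst-case factor is $1/2$. By Theorem 4.6, two inner CG steps give a factor greater than $1/2$ on an equation of order three. By Theorem 4.4, three CG steps give exactly $1/2$.

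**Example 5.3.** Table 1 compares the two inner iterations for $\eta=1/2$. The column $\kappa=3$ covers the matrices $\operatorname{tridiag}(-1,4,-1)$ of [9, Example 5.3], of every order.

*Table 1: Inner steps that give the worst-case factor $\eta=1/2$.*

| $\kappa$ | $3$ | $10^2$ | $10^4$ |
|---|---|---|---|
| CG (necessary and sufficient) | 5 | 139 | 13864 |
| Fixed polynomial (sufficient) | 4 | 19 | 190 |

The excess of CG becomes very small well before it vanishes. For $\kappa=100$ and $l=40$, estimate (1.2) bounds $\rho_l-\eta$ by about $9.8\times10^{-4}$, while Theorems 3.3 and 4.4 give
$$0<\rho_l-\eta<2.1\times10^{-13}.$$
The linear threshold therefore concerns exact attainment of the Picard rate. Far fewer steps are enough to come close to it.

## 6. Conclusion

For symmetric matrices with spectrum in $[1/\eta,\kappa/\eta]$, the inner error term in (1.2) can be removed from the worst-case rate exactly when $(1-1/\kappa)^{l-1}\le\eta/2$. In the range of Theorem 4.5, we have also found the sharp exponent of the remaining excess.

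Two questions are left open. We have not determined the exact value of $\rho_l$ below the threshold. We also do not know whether a single finite-dimensional equation can have an asymptotic factor greater than $\eta$ when $\eta/2<(1-1/\kappa)^{l-1}\le\eta/(1+\eta)$.
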